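# A Short Proof of the Tight Bounds for Layout Density Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density rules for VLSI layouts are usually checked only on a grid of tiles or windows. Kahng, Robins, Singh and Zelikovsky gave tight bounds on what each kind of check guarantees for an arbitrarily placed window. We derive all four of their bounds, with matching examples, from one short lemma about three averages. As in the original analysis, the examples are not subject to a minimum feature size. The lemma also shows that the bounds for the window check are attained precisely on explicit ranges of densities, and it gives the exact bounds outside those ranges. As a supplement, we obtain the same authors' $O(k^2)$ time bound for finding an extremal window among $k$ disjoint rectangles without a sweep. We recover their expected time bound under an explicit hypothesis on the number of rectangles that meet a window.

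**Keywords:** Layout verification, density control, fixed dissection, extremal-density window

## 1 Introduction

The outcome of chemical-mechanical polishing depends on the local density of layout features. Ideally, every $w\times w$ window of a layout should have density between prescribed limits $L$ and $U$. A practical check instead cuts the layout into tiles of side $w/r$. It then tests either the tiles themselves or the windows that are unions of tiles.

Kahng, Robins, Singh and Zelikovsky [4], following the conference paper [3], determined how far an untested window can stray under each test [4, Theorems 1 and 2]. Their paper does not label any one result as its main theorem. We take it to be this tight analysis, which is what justifies their fixed-dissection linear program for fill synthesis. The original argument has several separate parts.

- For the tile test, the lower and upper bounds are computed separately over three groups of tiles. The estimates made for individual boundary tiles hold when the window is offset by half a tile. At other offsets they hold only on average, and this step is left implicit.
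- For the window test, a different argument compares the given window with the nearest tested one.
- Each test has its own sketch of tightness. The sketch for the window test does not check all tested windows against both $L$ and $U$, and does not say for which $L$ and $U$ it applies.

Here one lemma replaces these parts. Specifically, (i) the position of the window cancels out at the first step, so no worst position has to be identified; (ii) both upper bounds become elementary inequalities in three numbers, and the lower bounds follow by complementation; and (iii) a single periodic construction supplies every extremal example. In that construction all tested windows have the same density, so one count verifies all the constraints.

The three groups of tiles, the enclosing "bloated" window and the half-tile offset are taken from [4]. What we add is the averaging over four tested windows and the periodic construction. The nearest-window inequality of [4] is already very short on its own; the saving is in proving the two theorems together with their tightness. We know of no shorter published proof of the full statement.

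The other theorems of [4] concern finding an extremal window exactly. Xiang et al. [6], [7] later gave exact algorithms that are much faster in practice. The problem is closely related to maximizing the overlap of two polygons under translation, studied by Mount, Silverman and Wu [5]. Abrahamsen et al. [1] give a subquadratic algorithm for a square and an orthogonal polygon. Our supplement on this problem aims at a short proof of the time bounds in [4], and does not compete with these algorithms in speed.

### Notation and Problem Formulation

- A *layout* is a set of $k$ axis-parallel rectangles of positive area, with disjoint interiors, in the region $[0,n]^2$. Coordinates are real. The density bounds therefore hold under any design rules, while the tightness claims, like those of [4], disregard minimum feature size.
- $w\equiv$ window size, where $w<n$ and $n/w$ is an integer. A *window* is any axis-parallel $w\times w$ square in the region.
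- $area(Q)\equiv$ total feature area inside $Q$. The *density* of $Q$ is the fraction of $Q$ covered by features.
- $r\equiv$ a positive integer. The *fixed $r$-dissection* cuts the whole region into *tiles* of side $w/r$. A *fixed window* is a window that is a union of $r^2$ tiles.
- $L,U\equiv$ density limits, with $0\le L\le U\le 1$.
- An *extremal-density window* is a window of maximum density or of minimum density.

### Organization

Section 2 contains the complete proof of the fixed-dissection bounds. Section 3, which is independent of it, treats the exact computation of extremal windows. Section 4 concludes.

## 2 Fixed-Dissection Density Bounds

Throughout this section we scale the layout so that tiles are unit squares and $w=r$.

The empty part of a layout can itself be cut into rectangles. Exchanging the filled and empty parts turns each density $d$ into $1-d$, and the limits $(L,U)$ into $(1-U,1-L)$. Hence every lower bound, with its tightness, follows from the corresponding upper bound by *complementation*.

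### 2.1 Reduction to Three Averages

Every window lies in some $(r+1)\times(r+1)$ *block* of tiles inside the region. A block has $(r-1)^2$ *inner* tiles, $4(r-1)$ *side* tiles and $4$ *corner* tiles, and it contains four fixed windows. For $\alpha,\beta,\gamma\in[0,1]$, put

$$
\begin{aligned}
\Phi(\alpha,\beta,\gamma)&=(r-1)^2\alpha+2(r-1)\min\{2\beta,1\}+\min\{4\gamma,1\},\\
\mu(\alpha,\beta,\gamma)&=(r-1)^2\alpha+2(r-1)\beta+\gamma .
\end{aligned}
$$

**Lemma 1**
*(a) Let $\alpha,\beta,\gamma$ be the average densities of the inner, side and corner tiles of a block (with $\alpha=\beta=0$ if $r=1$). Every window $W$ in the block has $area(W)\le\Phi$, and the four fixed windows in the block have average feature area $\mu$.*

*(b) For any $\alpha,\beta,\gamma\in[0,1]$ there is a layout in which every tile has density $\alpha$, $\beta$ or $\gamma$, every fixed window has feature area $\mu$, and some window has feature area $\Phi$.*

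**Proof:** (a) Wherever $W$ lies in the block, its overlaps with the first and last columns have widths that sum to $1$. The same holds for rows. So $W$ covers a total area of $2(r-1)$ in the side tiles and $1$ in the corner tiles. These two groups contain feature area $4(r-1)\beta$ and $4\gamma$, respectively. Each group contributes to $area(W)$ at most the smaller of its covered area and its feature area. Adding the inner tiles gives $area(W)\le\Phi$.

An inner, side or corner tile belongs to four, two or one of the four fixed windows, respectively. Their feature areas therefore sum to $4\mu$.

(b) Give the tile $[i,i+1]\times[j,j+1]$ feature area $\alpha$, $\beta$ or $\gamma$ according as neither, one or both of $i,j$ are multiples of $r$. Any $r$ consecutive integers include exactly one multiple of $r$, so every fixed window has feature area $\mu$.

Let $W=[\frac12,r+\frac12]^2$. In each tile, place the assigned area as rectangles, using up the part inside $W$ first. In the block $[0,r+1]^2$, the window $W$ then receives $\alpha$ from each inner tile, $\min\{\beta,\frac12\}$ from each side tile and $\min\{\gamma,\frac14\}$ from each corner tile. The total is $\Phi$. $\square$

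### 2.2 Bounds Enforced on Tiles

The next statement is [4, Theorem 1], with the hypothesis imposed on all tiles, as in the original proof.

**Theorem 2** *If every tile has density in $[L,U]$, then every window has density at least*
$$\frac{(r-1)^2}{r^2}L+\frac{4(r-1)}{r^2}\max\{L-\tfrac12,0\}+\frac4{r^2}\max\{L-\tfrac34,0\}$$
*and at most*
$$\frac{(r+1)^2}{r^2}U-\frac{4(r-1)}{r^2}\max\{U-\tfrac12,0\}-\frac4{r^2}\max\{U-\tfrac14,0\}.$$
*Each bound is attained, for all $r$, $L$ and $U$.*

**Proof:** Since $\min\{U,x\}=U-\max\{U-x,0\}$, the upper expression is $\Phi(U,U,U)/r^2$. The function $\Phi$ is nondecreasing in each variable, so Lemma 1(a) proves this bound. Lemma 1(b) with $\alpha=\beta=\gamma=U$ attains it. Complementation and the identity $r^2=(r-1)^2+2(r-1)+1$ give the exact lower bound
$$1-\frac{\Phi(1-L,1-L,1-L)}{r^2}=\frac{(r-1)^2L+2(r-1)\max\{2L-1,0\}+\max\{4L-3,0\}}{r^2}.\qquad\square$$

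### 2.3 Bounds Enforced on Fixed Windows

The next statement is [4, Theorem 2], with the range of tightness made explicit. Write
$$\delta=\frac1r-\frac1{4r^2},\qquad \eta=\frac1r-\frac3{4r^2}.$$

**Theorem 3** *If every fixed window has density in $[L,U]$, then every window has density in $[L-\delta,\,U+\delta]$. The upper bound is attained whenever $\eta\le U\le1-\delta$, and the lower bound whenever $\delta\le L\le1-\eta$.*

**Proof:** We have
$$\Phi-\mu=2(r-1)\min\{\beta,1-\beta\}+\min\{3\gamma,1-\gamma\}\le(r-1)+\tfrac34=\delta r^2,$$
with equality when $\beta=\frac12$ and $\gamma=\frac14$. In Lemma 1(a) the hypothesis gives $\mu\le Ur^2$, which proves the upper bound.

Now fix $\beta=\frac12$ and $\gamma=\frac14$. As $\alpha$ runs over $[0,1]$, the ratio $\mu/r^2$ runs over $[\eta,1-\delta]$. For $U$ in this range, Lemma 1(b) gives a layout in which every fixed window has density $U$ and some window has density $U+\delta$. Complementation gives the claims about $L$. $\square$

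This completes the proof of the main result. The ranges in Theorem 3 omit no case in which the bounds can be attained, as the following sharpening shows.

**Corollary 4** *Over all layouts whose fixed windows have density in $[L,U]$, the largest possible window density is*
$$h(U)=\min\Big\{4U,\ \ 2U+\frac1{2r^2},\ \ U+\delta,\ \ 1\Big\},$$
*and the smallest is $1-h(1-L)$.*

**Proof:** Comparing term by term gives $\Phi\le4\mu$, $\Phi\le r^2$ and $\Phi-2\mu\le\min\{2\gamma,1-2\gamma\}\le\frac12$. Together with the preceding proof, this yields
$$\Phi\le\min\{4\mu,\ \ 2\mu+\tfrac12,\ \ \mu+\delta r^2,\ \ r^2\}.$$
So $h(U)$ is an upper bound by Lemma 1(a).

Starting from $(0,0,0)$, raise $\gamma$ to $\frac12\cdot\frac12=\frac14$, then $\beta$ to $\frac12$, then $\alpha$ to $1$, and finally $\beta$ and $\gamma$ to $1$. During these four stages $\Phi$ equals the four terms of the minimum in turn, while $\mu$ rises continuously from $0$ to $r^2$. Stop when $\mu=Ur^2$ and apply Lemma 1(b). Complementation gives the smallest density. $\square$

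In particular, $h(U)<U+\delta$ when $U<\eta$ or $U>1-\delta$. For example, with $r=5$ and $U=10\%$, the additive bound is $29\%$ while the true worst case is $22\%$.

## 3 Exact Extremal-Density Window Analysis

We now return to the original units and search over all windows. The algorithm of [4] slides a window along each rectangle in several orientations, updating cross-sections at each event. We replace this by one table of cumulative areas. Such tables are standard [2] and appear on the uniform grid as ALG1 of [4]. Building one on only the relevant coordinates is also a standard device.

### 3.1 Position of an Extremal Window

The following statement corresponds to [4, Theorem 3 and Corollary 4]. Its proof is the sliding idea of [4], expressed through the product formula used in [1, Lemmas 5 and 8].

**Theorem 5** *Some maximum-density window has a vertical side that overlaps a vertical side of a rectangle or of the region, and also a horizontal side with the corresponding property. The same holds for minimum density.*

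**Proof:** Write each rectangle as $I\times J$. The window with lower-left corner $(x,y)$ has feature area
$$f(x,y)=\sum_{I\times J}|I\cap[x,x+w]|\cdot|J\cap[y,y+w]|.$$
This function is continuous on a compact set. Among its maximizers (or minimizers), choose one with $x+y$ least.

Suppose this window has no vertical overlap of the stated kind. Then $0<x<n-w$, and in every term with nonzero second factor, neither $x$ nor $x+w$ is an endpoint of $I$. So $f(\cdot,y)$ is affine near $x$. Having an extremum at $x$, it is constant there, and $x$ could be decreased. This contradicts our choice. The same argument applies to $y$. $\square$

One corner of this window is thus a vertex of the *Hanan grid*, formed by extending the sides of the rectangles and of the region. If windows may overhang the region and $k\ge1$, the rectangles alone suffice for the maximum. To see this, enlarge the region until every window touching its boundary is empty.

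### 3.2 $O(k^2)$ Analysis by a Table

Let $X$ and $Y$ be the sets of coordinates of the vertical and horizontal lines of the Hanan grid.

> **Algorithm TABLE**
> **Input:** a layout, with the vertical and horizontal rectangle sides in sorted lists
> **Output:** a maximum-density and a minimum-density window
>
> (1) Cut the region into cells along the vertical lines at $(X-w)\cup X\cup(X+w)$ and the horizontal lines at $(Y-w)\cup Y\cup(Y+w)$.
>
> (2) For each rectangle, mark the cells that it covers.
>
> (3) By prefix sums of the marked cell areas, compute $S(x,y)=area([0,x]\times[0,y])$ at every cell corner.
>
> (4) For each window that is a union of cells, evaluate $S(x+w,y+w)-S(x,y+w)-S(x+w,y)+S(x,y)$. Return windows with the largest and smallest values.

By Theorem 5, step (4) examines an extremal window of each kind. Merging the sorted lists produces the grid, the indices of the rectangle sides, and the pairs of lines at distance $w$. There are at most $9|X||Y|$ cells, and disjointness ensures that none is marked twice. The time is therefore $O(k+|X||Y|)$, which is $O(k^2)$ even after the cost of sorting is added.

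### 3.3 Expected Time Analysis

As in [4], we localize the computation on a grid of pitch $w$. A *panel* is a $2w\times2w$ square in the region with corners on this grid. Every window lies in a panel, so we may run TABLE on each panel, with the rectangles clipped to it, and keep the best answers.

Say that two rectangles *meet* if their interiors intersect. Let $k_C$ be the number of layout rectangles that meet a panel $C$. Let $m_C$ be the number of rectangle corners in the interior of $C$, counted with multiplicity. Put $N=(n/w)^2$. Arithmetic operations, including rounding down, have unit cost.

**Theorem 6** *Extremal-density windows can be found in time*
$$O\Big(k\log k+\sum_C(m_C+1)(k_C+1)\Big).$$
*Suppose further that the $k$ disjoint rectangles are random, and that a $w\times w$ square meets at most $E$ of them in expectation, both when its position is fixed and when it has a fixed offset from a given corner of a given rectangle. Then the expected time is*
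$$O\big(k\log k+(k+N)(E+1)\big).$$

**Proof:** Sort the sides once. In sorted order, append each side to the list of every panel that its rectangle meets. Clipping preserves the order, so the inputs to TABLE are prepared in time $O(k\log k+\sum_C(k_C+1))$.

A rectangle that meets $C$ and has no corner in its interior spans the full width or the full height of $C$. Two disjoint rectangles cannot span $C$ in different directions. By symmetry, assume that all these rectangles span its width. After clipping, they add no coordinates to $X$. Hence $|X|\le2m_C+2$ and $|Y|\le2k_C+2$, which proves the first bound.

There are at most $N$ panels, each made of four windows, so $\sum_Ck_C$ has expectation at most $4NE$. Each of the $4k$ corners is interior to at most four panels, so $\sum_Cm_C\le16k$. The panels containing a corner lie in the $4w\times4w$ square centered there, which meets at most $16E$ rectangles in expectation. Thus $\sum_Cm_Ck_C$ has expectation $O(kE)$, and the second bound follows. $\square$

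The hypothesis on $E$ makes explicit what the proof of [4, Theorem 6] uses: that proof charges $O(E)$ both to each grid square and to the window placed at each rectangle. Every rectangle meets one of the $N$ grid squares, so $NE\ge k$. Our bound is therefore within the bound $O(kE+N+NE\log(NE))$ of that theorem.

If the hypothesis holds with $E=O(1+k/N)$, the expected time becomes
$$O\big((n/w)^2+k\log k+k^2(w/n)^2\big),$$
the bound of [4, Corollary 8]. We obtain this last bound only under that assumption. We do not prove the estimate of $E$ in [4, Theorem 7], whose argument combines independence of the rectangles with their disjointness.

## 4 Conclusions and Future Directions

The worst-case error of a fixed dissection is governed by the average densities of the inner, side and corner tiles of one block. Every choice of these averages is realized, with the largest error it permits, by a layout with periodic tile densities. This gives both tight analyses of [4] and the exact worst case for all $L$ and $U$.

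Two questions are not addressed here:

- how the exact worst case changes when minimum width and spacing rules are imposed; and
- which natural distributions of disjoint rectangles satisfy the hypothesis of Theorem 6 with $E=O(1+kw^2/n^2)$.
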